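# Egalitarian Pairwise Kidney Exchange: Near-Linear Time and Dynamic Approximation of Every Patient's Utility

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Liu, Huang and Tang compute the Lorenz-dominant utility profile of a pairwise kidney exchange with $n$ pairs in $O(n^3)$ time. Their algorithm and its successors start from a maximum matching in a non-bipartite graph, and must be rerun when the market changes. We remove both costs at the price of an accuracy parameter $\epsilon$, with guarantees for every patient in every graph.

On a graph with $m$ edges and no isolated vertex, we compute all utilities within a factor $1\pm\epsilon$ in deterministic $O(m\epsilon^{-2}\log^3 n)$ time. All utilities below $1-\epsilon$ can be found exactly in $O(m\epsilon^{-1}\log n)$ time plus $O(\log n)$ maximum flow computations. When pairs arrive and leave, we deterministically maintain a lottery that gives each patient her Lorenz-dominant utility up to an additive $\epsilon$. The amortized time per update is $\Delta\cdot\mathrm{poly}(\epsilon^{-1}\log n)$, where $\Delta$ is the maximum degree. Under the OMv conjecture, maintaining the exact profile needs $n^{2-o(1)}$ time per update.

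**Keywords:** Kidney Exchange, Lorenz-dominant, Gallai-Edmonds Decomposition, Dynamic Algorithms

## 1. INTRODUCTION

A pairwise kidney exchange can have many maximum matchings, and the choice among them decides who receives a transplant. The egalitarian mechanism of Roth, Sönmez and Ünver [15] makes this choice by a lottery whose utility profile is Lorenz-dominant. Li, Liu, Huang and Tang [10] described this profile by a water-filling process. Their main theorem computes it in $O(n^3)$ time, using the Gallai-Edmonds decomposition (GED) and a parametric flow.

Both steps have since become faster. García-Soriano and Bonchi [6] showed that $O(\log n)$ minimum cuts suffice for the flow step, and each now takes $m^{1+o(1)}$ time [3]. The GED comes from a maximum matching, which takes $O(m\sqrt n)$ time deterministically [12]. Recent randomized algorithms take $n^{2+o(1)}$ time [9] and $m^{1+o(1)}$ time [14]. Together these results give the profile in $O(m\sqrt n)$ deterministic time or $m^{1+o(1)}$ randomized time. We take these two bounds as our baseline.

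Two challenges remain. The first is the matching step. All utilities equal 1 exactly when the graph has a perfect matching, so the complete exact profile is at least as hard as testing for one. The usual remedy is a matching of nearly maximum size. That guarantee, however, allows $\epsilon n$ patients to be treated arbitrarily, whereas a fairness guarantee should cover each patient.

The second challenge, raised as future work in [10], is that pairs arrive and leave. One arrival can change the whole GED, and rerunning the baseline on a dense graph takes quadratic time.

### 1.1 Our Contribution

We show that the part of the GED that noticeably affects anyone's utility can be found without a maximum matching. Let $x^*$ be the Lorenz-dominant profile.

1. (Section 3) A matching with no augmenting path of length $O(\epsilon^{-1}\log n)$ reveals, exactly, every odd component of the GED whose utility is below $1-\epsilon$.

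2. (Section 4) We compute $\min\{x^*_v,1-\epsilon\}$ exactly for all $v$, in $O(m\min\{\epsilon^{-1}\log n,\sqrt n\})$ time plus $O(\log n)$ maximum flows (Theorem 1). For $\epsilon\ge n^{-o(1)}$, this is deterministic $m^{1+o(1)}$ time. Using only blocking flows, we compute every $x_v^*$ within a factor $1\pm\epsilon$ in deterministic $O(m\epsilon^{-2}\log^3n)$ time (Theorem 2).

3. (Section 5) Every market can be divided into pools of size $\mathrm{poly}(\epsilon^{-1}\log n)$ so that running the egalitarian mechanism separately in each pool changes no utility by more than $\epsilon$. We maintain such a division deterministically, under insertions and deletions of vertices and edges, in amortized time $\Delta\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ (Theorem 3). For fixed $\epsilon$, this beats recomputation on dense graphs by a factor of nearly $n$. Under the OMv conjecture, no polynomial saving is possible for the exact profile (Proposition 1).

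We do not improve the baseline for the complete exact profile. Theorems 1 and 2 compute utilities, while Theorem 3 also gives a lottery. The polynomial in Theorem 3 has high degree, and we report no experiments.

### 1.2 Other Related Work

Chang, Khare and Shmoys [4] extend the egalitarian mechanism to weighted exchanges and short chains, with polynomial-time static algorithms. Dynamic matching algorithms such as [7] approximate the size of a maximum matching, but do not control individual utilities.

Several of our tools have antecedents in which odd components play no role. Expansion is known to give short augmenting paths [13], and Bernstein, Holm and Rotenberg [1] derive such expansion from balanced loads. Lemma 4 is a weighted form of their argument. The bisection in Section 4.2 is the standard use of simultaneous minimum cuts, as in [6]. Growing level sets to pass from local to global balance is familiar from graph orientations [16, 5]. Bounding local repairs by a quadratic potential is familiar from edge-degree constrained subgraphs [2]. To our knowledge, the recovery of odd components (Lemmas 5 and 6) and the division into pools (Lemmas 9–11) are new.

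### 1.3 Problem Description

The market is a simple undirected graph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges. Vertices are patient-donor pairs and edges are feasible exchanges. A *lottery* is a distribution over matchings. The *utility* $x_v$ is the probability that $v$ is matched, and we call $d_v=1-x_v$ the *risk* of $v$.

**Definition 1.** The profile $x^*$ of a lottery is *Lorenz-dominant* if, for every $k$, no lottery has a larger sum of its $k$ smallest utilities. A lottery with this profile is *egalitarian*.

The profile $x^*$ exists and is unique [15, 10]. We write $d^*=1-x^*$.

**Example 1.1.** On a path with $2k$ vertices, all utilities are 1 and the GED has no odd components. Extend the path by one vertex. The $k+1$ vertices in odd positions become odd components, each with risk $1/(k+1)$. Thus the GED changes everywhere, although no utility changes much.

We use the word RAM with $O(\log n)$-bit words.

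## 2. PRELIMINARIES

Let $D$ be the set of vertices missed by some maximum matching. The components of $G[D]$ are the *odd components*. A vertex outside $D$ with a neighbor in $D$ is a *server*.

**Lemma 1.** (Gallai-Edmonds; see [11].) *Each odd component $C$ is factor-critical, that is, $C-v$ has a perfect matching for every $v\in C$. Every maximum matching has $(|C|-1)/2$ edges inside each $C$, matches the servers into distinct odd components, and matches all remaining vertices outside $D$ among themselves.*

An *assignment* gives a value $f(C,a)\ge0$ to each adjacent pair of an odd component and a server. The total $f(a)$ at each server must be 1, and the total $f(C)$ at each component must be at most 1.

Every lottery over maximum matchings induces an assignment. Conversely, an assignment is a convex combination of bipartite matchings that cover the servers. Extend each of these to $G$, leaving out a uniformly random vertex of each unserved component. The resulting lottery has risk $(1-f(C))/|C|$ on $C$ and risk 0 outside $D$.

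The following facts go back to [15]. We include a short proof.

**Lemma 2.** *Every egalitarian lottery has these properties.*

1. *It uses only maximum matchings, and it minimizes $\sum_v d_v^2$ over all lotteries.*
2. *We have $d_v^*>0$ if and only if $v\in D$. On each odd component $C$ the risk is a constant $d^*_C\le1/|C|$.*
3. *Each server is always matched into an adjacent component of largest risk.*
4. *Suppose that $k\ge1$ components, with $w$ vertices in total, have risk $\delta$, and that $k'$ servers have largest adjacent risk $\delta$. Then $\delta=(k-k')/w$.*

**Proof:** A Lorenz-dominant profile maximizes $\sum_v x_v$ and minimizes $\sum_v g(x_v)$ for every convex nonincreasing $g$. This gives (1). The risk is constant on each component, since averaging it would otherwise lower $\sum_v d_v^2$.

Suppose that $v\in D$ has risk 0. Take a matching $M$ of the lottery and a maximum matching that misses $v$. Their symmetric difference contains an even path from $v$ to a vertex $u$ missed by $M$. Since $d_u^*>0$, switching along this path with a small probability lowers $\sum_v d_v^2$. This contradiction proves (2).

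If (3) failed, shifting a little of the assignment to the riskier component would lower the same sum. Finally, (4) follows by summing $1-f(C)=\delta|C|$. ∎

In particular, all utilities are fractions with denominator at most $n$. By (3), only isolated vertices have utility 0.

The *even level* of a vertex, relative to a matching, is the length of a shortest even alternating path to it from an unmatched vertex. We use the phases of the Micali-Vazirani algorithm in the following form.

**Lemma 3.** [12, 18] *For any $k\ge1$, a matching with no augmenting path of at most $2k+1$ edges can be found deterministically in $O((m+n)\min\{k,\sqrt n\})$ time. The search of one further phase finds all vertices of even level at most $k$, with their levels, in $O(m+n)$ time.*

## 3. FINDING ODD COMPONENTS VIA SHORT AUGMENTING PATHS

In Sections 3 and 4, $G$ has no isolated vertex. Except in the statements of the theorems, $\epsilon$ is a power of two with $1/(2n)\le\epsilon\le1/2$. Put
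$$\ell=\lceil 3\epsilon^{-1}\ln(2n)\rceil .$$

Call an odd component *needy* if its risk exceeds $\epsilon$. A needy component has fewer than $1/\epsilon\le\ell$ vertices. Let $A$ be the set of servers adjacent to needy components. Let $B$ be the bipartite graph of adjacencies between $A$ and the needy components. By Lemma 2, the egalitarian assignment restricted to $B$ satisfies
$$f(a)=1,\qquad f(C)\le 1-\epsilon|C|. \tag{1}$$
The *size* of a path in $B$ is the sum of $|C|$ over its components. The graph $B$ is used only in the analysis.

**Lemma 4.** *Let $N$ be any matching of $B$, and let $a_0\in A$. There is an $N$-alternating path of size at most $\ell$ that leaves $a_0$ by an edge outside $N$ and ends at a component not covered by $N$.*

**Proof:** Direct the edges of $N$ toward the servers and all other edges toward the components. Let $\sigma(z)$ be the least size of a directed path from $a_0$ to $z$. Put $w(z)=e^{-\epsilon\sigma(z)}$, with $w(z)=0$ if there is no such path. Let $C_0$ be the partner of $a_0$, if it has one. The two ends of every other edge of $N$ have the same $\sigma$.

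For $C\ne C_0$ and any neighbor $a$ of $C$, we have $\sigma(C)\le\sigma(a)+|C|$. Hence (1) gives
$$\sum_a f(C,a)w(a)\le(1-\epsilon|C|)e^{\epsilon|C|}w(C)\le w(C).$$
For $C_0$, the sum on the left is at most $1-\epsilon$. Adding over all components,
$$\sum_{a\in A}w(a)\le 1-\epsilon+\sum_{C\ne C_0}w(C).$$
Cancel each covered component on the right against its partner, and use $w(a_0)=1$. It follows that the uncovered components have total weight at least $\epsilon$. One of them has weight at least $\epsilon/n\ge e^{-\epsilon\ell}$. ∎

An arbitrary matching of $G$ may enter a component several times, so a path in $B$ need not lift to an alternating path in $G$. We overcome this by repairing all defects together and then averaging.

**Lemma 5.** *Let $M$ be a matching of $G$ with no augmenting path of at most $6\ell$ edges. Then $M$ covers $A$ and has $(|C|-1)/2$ edges inside each needy component $C$.*

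**Proof:** Let $W$ consist of $A$ and the vertices of the needy components. For each needy component that has an edge of $M$ leaving it, select one such edge. The selected edges form a matching $N$ of $B$.

Call a server in $A$ *spare* if it is neither covered by $N$ nor matched by $M$ to a vertex outside $W$. Let $p$ be the number of spare servers. Call a needy component $C$ *broken* if it contains fewer than $(|C|-1)/2$ edges of $M$. At most $p$ broken components have two or more leaving edges in $M$, because each of them is matched to a spare server. Let $q$ count the other broken components. It suffices to show that $p=q=0$.

Augment $N$ from each spare server in turn, using Lemma 4. This gives a matching $N'$ with $p$ more edges. The paths avoid the servers matched outside $W$.

Build a matching $M'$ of $G$ as follows. Keep the edges of $M$ that have an end outside $W$. Realize $N'$ by edges of $G$. Then complete each needy component using factor-criticality. For a component on none of the paths, keep its selected edge, and also keep its inner edges if it is not broken.

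The two matchings miss the same vertices outside $W$. Inside $W$, the matching $M'$ misses exactly one vertex for each component not covered by $N'$. The matching $M$ misses at least one vertex for each component not covered by $N$, and at least two further vertices in each of the $q$ components. Thus
$$g:=|M'|-|M|\ge p/2+q.$$

Each of the $p$ paths involves at most $2\ell$ vertices of $G$. The broken components have at most $(p+q)\ell$ vertices. So $M\oplus M'$ touches at most $(3p+q)\ell\le6\ell g$ vertices. It contains $g$ vertex-disjoint $M$-augmenting paths. If $p+q>0$, one of these has at most $6\ell$ vertices, a contradiction. ∎

**Lemma 6.** *Let $M$ have no augmenting path of at most $9\ell$ edges, and let $R$ be the set of vertices of even level at most $3\ell$. Then every needy component is a connected component of $G[R]$.*

**Proof:** We show that $R$ avoids $A$ and contains every needy component.

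Suppose that an even alternating path $P$ of at most $3\ell$ edges leads from an unmatched vertex to $a\in A$. Then $M\oplus P$ misses $a$. By Lemma 5, it has an augmenting path $Q$ of at most $6\ell$ edges. The matching $M\oplus P\oplus Q$ is larger than $M$ and differs from it in at most $9\ell$ edges. This contradicts the hypothesis.

Now let $v$ lie in a needy component $C$. By Lemma 5, the edges of $M$ leaving needy components form a matching $N$ of $B$. If $C$ has a partner $a_0$, apply Lemma 4 and move each server on the path to the component after it. This leaves $C$ unserved. In either case, rematch the inside of $C$ so as to miss $v$, and rematch the inside of any component on the path. We obtain a matching $M'$ that misses $v$, has size $|M|$, and differs from $M$ on at most $3\ell$ vertices.

No path of $M\oplus M'$ augments $M$, since all are too short. As the sizes are equal, all these paths are even. So either $M$ misses $v$, or the path starting at $v$ ends at a vertex missed by $M$. In both cases $v\in R$. ∎

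## 4. FAST ALGORITHMS VIA NETWORK FLOW

### 4.1 A Flow Network Without the GED

Compute the set $R$ of Lemma 6 using Lemma 3. Let $\mathcal K$ be the family of components of $G[R]$ that have odd size. It contains all needy components, and possibly some sets that are not odd components of $G$ at all. We will see that the extra sets do no harm.

For $\theta\in[0,1]$, define a network $\mathcal N_\theta$. Its *left nodes* are the sets in $\mathcal K$, and its *right nodes* are their neighbors in $V\setminus R$. It has three kinds of arcs.

1. The source has an arc to each $K\in\mathcal K$, of capacity $c_\theta(K)=\max\{0,\,1-(1-\theta)|K|\}$.
2. Each $K$ has an arc of infinite capacity to each of its neighbors.
3. Each right node has an arc of capacity 1 to the sink.

Define the *level* $\lambda(K)$ to be the utility of $K$ if $K$ is needy, and $1-\epsilon$ otherwise. The level of a right node is the least level of its neighbors. Then $\min\{x_v^*,1-\epsilon\}$ equals $\lambda(K)$ for $v\in K$, and it equals $1-\epsilon$ for vertices in no set of $\mathcal K$. Our task is to find the levels.

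**Lemma 7.** *There are values $f(K,a)\ge0$ on the middle arcs such that:*

1. *$f(K)=c_{\lambda(K)}(K)$ for every left node;*
2. *$f(a)\le1$ for every right node, with equality if $\lambda(a)<1-\epsilon$;*
3. *$f(K,a)>0$ only if $\lambda(K)=\lambda(a)$.*

**Proof:** Draw a matching from an egalitarian lottery. For each $K$, select one matching edge leaving $K$, if there is one. Let $f(K,a)$ be the probability that this edge ends at $a$. For needy components and for $A$, the claims follow from Lemma 2.

Any other $K$ has an unmatched vertex with probability at most $\epsilon|K|$. When it has none, an edge leaves it, because $|K|$ is odd. This edge does not end in $A$, since $A$ is always matched into needy components. So $f(K)\ge c_{1-\epsilon}(K)$, and all this flow goes to nodes of level $1-\epsilon$. Scale it down to obtain equality. ∎

### 4.2 Exact Utilities Below $1-\epsilon$

**Lemma 8.** *Let $\theta\le1-\epsilon$. After a maximum flow in $\mathcal N_\theta$, the left and right nodes reachable from the source in the residual network are exactly those of level less than $\theta$.*

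**Proof:** The reachable set is the same for all maximum flows, so it suffices to examine one. Take $f$ from Lemma 7. At each $K$ with $\lambda(K)\ge\theta$, scale it down to $c_\theta(K)$. By Lemma 7 and the definition of levels, no residual arc leaves the set formed by the source and the nodes of level less than $\theta$. In particular, the flow is maximum.

A left node of level less than $\theta$ is needy, so
$$f(K)=1-(1-\lambda(K))|K|<c_\theta(K).$$
It is therefore reachable. A right node of level less than $\theta$ is adjacent to such a left node. ∎

**Bisection:** We keep, for each node, an interval containing its level. Initially this is $[0,1-\epsilon]$. In each round, delete the middle arcs whose ends have different intervals, and set $\theta$ in each interval to its midpoint. Then compute one maximum flow for all intervals together. Arcs between nodes of equal level are never deleted, so the proof of Lemma 8 applies within each interval. Each node thus learns which half contains its level.

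All levels have denominator at most $2n$. After $O(\log n)$ rounds, each interval therefore contains at most one level. The level in the top interval is $1-\epsilon$, and the others follow by counting nodes, as in Lemma 2(4).

For an arbitrary $\epsilon$, round down to a power of two. Positive risks are at least $1/n$, so a power of two in $[1/(2n),1/n)$ already gives the whole profile, and smaller values are never needed. We have proved the following.

**Theorem 1.** *Let $G$ have no isolated vertex, and let $0<\epsilon\le1/2$. The values $\min\{x_v^*,1-\epsilon\}$ can be computed exactly, for all $v$, in deterministic time*
$$O\big(m\min\{\epsilon^{-1}\log n,\sqrt n\}\big)$$
*plus $O(\log n)$ maximum flow computations on networks with $O(m)$ arcs and polynomially bounded integer capacities.*

With [3], the total is $O(m\epsilon^{-1}\log n)+m^{1+o(1)}$, deterministically. A near-linear flow algorithm, as announced in [19], makes it $m\epsilon^{-1}\log^{O(1)}n$.

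### 4.3 Approximating Every Utility

For an approximation, a few blocking flows can replace each maximum flow.

**Theorem 2.** *Let $G$ have no isolated vertex, and let $0<\epsilon\le1/2$. A deterministic algorithm computes numbers $\hat x_v$ with $|\hat x_v-x_v^*|\le\epsilon x_v^*$ for every $v$, in $O(m\epsilon^{-2}\log^3n)$ time.*

**Proof:** We obtain relative error $4\epsilon$ under our standing assumption on $\epsilon$. Rescaling then gives the theorem, except when $\epsilon=O(1/n)$. In that case the $O(n^3)$ algorithm of [10] is fast enough.

Fix $\theta\in[1/(2n),1)$ and write $c=c_\theta$. Compute blocking flows in $\mathcal N_\theta$ until the residual distance from source to sink exceeds $4\ell$. This takes $O(\ell)$ blocking flows, each in $O(m\log n)$ time [17]. Let $Q_\theta$ be the set of left nodes within residual distance $2\ell$ of the source.

Call a node *poor* if its level $\lambda$ satisfies $\lambda\le(1-\epsilon)\theta$, and *rich* if $\theta\le(1-\epsilon)\lambda$. We claim that $Q_\theta$ contains all poor left nodes and no rich ones. Let $f$ be as in Lemma 7.

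*Poor nodes.* A poor left node is needy, and
$$c(K)-f(K)\ge\epsilon\theta|K|\ge\epsilon c(K).$$
Start with $S_0=\{K\}$. Let $X_j$ be the right nodes receiving current flow from $S_j$. Let $S_{j+1}$ be the left nodes joined to $X_j$ by positive $f$. All these nodes are poor, and each node of $S_j$ reaches $K$ by at most $2j$ residual arcs. If the source arcs of $S_j$ are all saturated, then
$$c(S_j)\le|X_j|\le f(S_{j+1})\le(1-\epsilon)c(S_{j+1}).$$
This cannot hold for all $j<\ell$, because $c(S_0)\ge\epsilon\theta$ and $\epsilon\theta e^{\epsilon\ell}>n$. So some $S_j$ with $j<\ell$ has an unsaturated source arc, and $K\in Q_\theta$.

*Rich nodes.* A rich left node with $c(K)>0$ satisfies
$$f(K)-c(K)\ge\epsilon\lambda(K)|K|\ge\epsilon f(K).$$
Suppose that a rich $K$ lies in $Q_\theta$. Then $c(K)>0$, since otherwise no residual arc enters $K$. Start with $X_0=\{a\}$, where $f(K,a)>0$. Let $S_j$ be the left nodes sending current flow to $X_j$. Let $X_{j+1}$ be the right nodes joined to $S_j$ by positive $f$. All these nodes are rich. If the sink arcs of $X_j$ are all saturated, then
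$$|X_j|\le c(S_j)\le(1-\epsilon)f(S_j)\le(1-\epsilon)|X_{j+1}|.$$
This too must fail for some $j<\ell$. Hence $K$ reaches the sink by at most $2\ell$ residual arcs, contradicting the stopping rule. The claim follows.

Run this test for the $O(\epsilon^{-1}\log n)$ thresholds
$$\theta=(1+i\epsilon)2^{-j},\qquad 0\le i<1/\epsilon,\quad 1\le j\le\lceil\log_2n\rceil.$$
Give the vertices of $K$ the least $\theta$ with $K\in Q_\theta$, and give 1 to every vertex that receives no value in this way.

The thresholds, followed by 1, have consecutive ratios at most $1+\epsilon$, and all levels are at least $1/n$. So, with $\lambda=\min\{x_v^*,1-\epsilon\}$, the claim gives
$$(1-\epsilon)\lambda\le\hat x_v\le\frac{1+\epsilon}{1-\epsilon}\,\lambda .$$
Since $(1-\epsilon)x_v^*\le\lambda\le x_v^*$, the relative error is at most $4\epsilon$. ∎

## 5. DYNAMIC MARKETS VIA SMALL POOLS

Partition $V$ into *pools*, and run an egalitarian lottery on the subgraph induced by each pool. In this section, odd components, servers and the risks $d_v$ refer to these subgraphs.

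Define the *price* $h_v$ as follows. If $v$ is a server, $h_v$ is the largest risk among its neighbors in its pool. Otherwise $h_v=0$.

**Definition 2.** Let $0<\gamma<1$. An edge between different pools is *violated* if its ends can be named $u,v$ so that $d_u>h_v+\gamma$. A partition is *$\gamma$-stable* if it has no violated edge.

The algorithm merges two pools whenever a violated edge joins them, and splits any pool that grows too large. We first show that stability gives the required accuracy, and then bound the work.

### 5.1 Stable Partitions Are Accurate

In a matching drawn from the pools' lotteries, each odd component has exactly one vertex that is not matched inside it. We call this vertex its *base*. A $\gamma$-stable partition has the following property.

**(P)** If $d_u>\gamma$ and $v$ is a neighbor of $u$ in $G$ outside the component of $u$, then $d_v=0$, and $v$ is always matched to the base of a component of risk at least $d_u-\gamma$.

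Indeed, if $v$ is in the pool of $u$, it is a server with $h_v\ge d_u$. Otherwise $h_v\ge d_u-\gamma>0$, so again $v$ is a server. In both cases Lemma 2(3) applies.

**Lemma 9.** *Let $0<\epsilon\le1/2$ and $\gamma\le\epsilon^3/(200\ln n)$. In a graph with at most $n$ vertices, every $\gamma$-stable partition satisfies $|d_v-d_v^*|\le\epsilon$ for all $v$.*

**Proof:** The partition with a single pool is $\gamma$-stable and has risks $d^*$. So it suffices to prove $d\le d'+\epsilon$ for the risks $d,d'$ of any two $\gamma$-stable partitions. Put
$$\eta=\epsilon/3,\qquad \beta=2\gamma/\eta,\qquad b_v=\max\{d'_v,\eta\},\qquad U(t)=\{v:d_v-b_v>t\}.$$
We will show that
$$|U(t-\beta)|\ge(1+\eta/2)\,|U(t)|\qquad\text{for all }t\ge\eta. \tag{2}$$

Draw matchings $M$ and $M'$ from the two lotteries. Suppose that $u_0\in U(t)$ is missed by $M$ and covered by $M'$. Follow its path $u_0,v_1,u_1,v_2,\dots$ in $M\oplus M'$, where $u_iv_{i+1}\in M'$ and $v_iu_i\in M$.

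*The value $d$ falls slowly.* Suppose that $d_{u_0},\dots,d_{u_i}>\gamma$ and that $v_{i+1}$ exists. We claim that $u_{i+1}$ exists and
$$d_{u_{i+1}}\ge d_{u_i}-\gamma. \tag{3}$$
We use induction, with the invariant that the $M$-base of the component of $u_i$ is among $u_0,\dots,u_i$. This holds for $i=0$. If $v_{i+1}$ is in that component, it is not the base, so $M$ matches it within the component. Otherwise (P) gives (3) and shows that $u_{i+1}$ is itself a base.

*The value $b$ rises slowly along a subsequence.* Suppose in addition that $u_i\in U(t)$. Then $d_{u_i}>2\eta$, and $2\eta-\gamma/\eta>\gamma$. So (3) continues to apply up to index $i+1/\eta$, and the path cannot end at a vertex $v_j$ in this range. We claim that some $j$ with $i<j\le i+1/\eta$ satisfies
$$b_{u_j}\le b_{u_i}+\gamma. \tag{4}$$
If $d'_{u_{i+1}}\le\eta$, take $j=i+1$. Otherwise let $C'$ be the component of $u_{i+1}$ in the second partition, so that $|C'|<1/\eta$. There are three cases.

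1. If $v_{i+1}\notin C'$, then (P) for the second partition gives $d'_{u_i}\ge d'_{u_{i+1}}-\gamma$. Take $j=i+1$.
2. If $v_{i+1}$ and $u_i$ both lie in $C'$, then $d'_{u_i}=d'_{u_{i+1}}$. Take $j=i+1$.
3. Otherwise $v_{i+1}$ is the $M'$-base of $C'$, and $M'$ matches all other vertices of $C'$ inside $C'$. So whenever $u_k\in C'$, the vertex $v_{k+1}$ exists and lies in $C'$. The path must therefore leave $C'$ by an edge $v_ju_j$ with $j-i\le|C'|$. By (P), $d'_{u_j}=0$, which gives (4).

By (3) and (4), the value $d-b$ falls by at most $\gamma/\eta+\gamma\le\beta$ from $u_i$ to $u_j$. Repeat this step, starting at $u_0$, for as long as the current vertex is in $U(t)$ and is not the end of the path. Either we meet a vertex of $U(t-\beta)\setminus U(t)$, or the path ends at a vertex of $U(t)$ that is covered by $M$ and missed by $M'$.

The paths are vertex-disjoint, and each has two ends. Hence the number of vertices of $U(t)$ missed by $M$ exceeds the number missed by $M'$ by at most $2|U(t-\beta)\setminus U(t)|$. The expected excess is
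$$\sum_{v\in U(t)}(d_v-d'_v)\ge\eta|U(t)|.$$
This proves (2).

If $d_v>d'_v+\epsilon$ for some $v$, then $U(2\eta)$ is nonempty. Starting at $t=2\eta$, we can apply (2) at least $\eta/\beta$ times. This yields
$$\ln n\ge\frac\eta\beta\ln(1+\eta/2)\ge\frac{\eta^3}{6\gamma}=\frac{\epsilon^3}{162\gamma}>\ln n,$$
a contradiction. ∎

### 5.2 Merging and Splitting

For a vertex set $P$, let $\Phi(P)$ be the minimum of $\sum_{v\in P}d_v^2$ over all lotteries on $G[P]$. By Lemma 2, the egalitarian lottery of $G[P]$ attains it.

**Lemma 10.** *If a violated edge joins the pools $P$ and $P'$, then $\Phi(P\cup P')\le\Phi(P)+\Phi(P')-\gamma^2/8$.*

**Proof:** Let the edge be $uv$, with $u\in P$, $v\in P'$ and $d_u>h_v+\gamma$. Put $t=\gamma/4$.

Suppose first that $d_v\ge\gamma/2$. Couple the two lotteries so that $u$ and $v$ are both unmatched on an event of probability $t$, and add $uv$ on that event. The sum of squares falls by at least $2td_u-t^2\ge\gamma^2/8$.

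Now suppose that $d_v<\gamma/2$. A neighbor $w$ of $v$ in $P'$ has $d_w\le h_v$ if $d_v=0$, and $d_w\in\{0,d_v\}$ otherwise. In both cases $d_w\le d_u-\gamma/2$. On an event of probability $t$ on which $u$ is unmatched, remove any matching edge at $v$ and add $uv$. The risk of $u$ falls by $t$. Only the risks of neighbors of $v$ in $P'$ can rise, and they rise by at most $t$ in total. The sum of squares changes by at most
$$-2td_u+t^2+2t(d_u-\gamma/2)+t^2=-\gamma^2/8.\qquad∎$$

The next lemma says that a large pool can be split at a total cost that *decreases* with its size, however well connected the pool is.

**Lemma 11.** *A set $P$ of $r\ge4$ vertices can be partitioned in $O(r^3)$ time into sets $P_1,P_2$, each of size at least $r/40$, such that*
$$\Phi(P_1)+\Phi(P_2)\le\Phi(P)+400/r.$$

**Proof:** We find a partition into *blocks* of size at most $39r/40$, together with a lottery that uses only edges inside blocks and has sum of squares at most $\Phi(P)+400/r$. This suffices. If some block has size at least $r/40$, take it as $P_1$. Otherwise, add blocks to $P_1$ until it first reaches that size.

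Compute the GED and the egalitarian profile of $G[P]$ by [10], and a corresponding assignment $f$ by maximum flow. Cancel cycles, by alternately raising and lowering $f$, until its support is a forest. All this takes $O(r^3)$ time. The initial blocks are the vertex sets of the trees, and the edges of a perfect matching on the remaining vertices.

If no block has more than $r/2$ vertices, we are done. Otherwise let $T$ be the tree of the large block. Give each component $C$ weight $|C|$ and each server weight 0, and let $w$ be the weight of $T$. By Lemma 2, all components of $T$ have the same risk $\delta>0$, so $f(C)<1$ for each of them. Thus each server has at least two neighbors in $T$, and $T$ has fewer servers than components. In particular, $w>r/4$.

*Case 1: some component $Z$ of $T$ has $|Z|\ge w/10$.* Root $T$ at $Z$. Whenever the lottery serves $Z$, move its server to a child of that server. If this displaces another server, move that one to one of its children, and continue. The process moves down the tree and ends at a previously unserved component. Now $Z$ is never served, and no risk outside $Z$ has risen.

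Fix a matching inside $Z$ that misses only one vertex $z_0$, and start with $Y=\{z_0\}$. By factor-criticality, there is an even alternating path in $Z$ from $z_0$ to any vertex of $Z\setminus Y$. Add to $Y$ the first vertex of such a path outside $Y$, together with its mate. The mate is then the end of an even alternating path from $z_0$ inside $Y$.

After $k=\lfloor|Z|/4\rfloor$ such steps, there are $k+1$ vertices each of which can be the only unmatched vertex of $Y$. Choose one uniformly, and keep the fixed matching on $Z\setminus Y$. The sum of squared risks on $Z$ is then
$$\frac1{k+1}\le\frac4{|Z|}\le\frac{160}r.$$
The blocks are $P\setminus Z$, the set $Y$, and the matching edges in $Z\setminus Y$. Each has at most $39r/40$ vertices.

*Case 2: every component of $T$ has weight less than $w/10$.* Choose a weighted centroid $z$, so that every branch of $T-z$ has weight at most $w/2$. The branches have total weight more than $9w/10$. They can therefore be divided into two groups, each of weight at least $w/5$.

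We change $f$ continuously and delete an edge when its value reaches 0. Call a node *active* while it is still connected to $z$. Let $w_1,w_2$ be the active weights of the two groups. We prescribe the following rates of change.

- At an active component $C$ of the first group, $f(C)$ falls at rate $|C|/w_1$.
- At an active component $C$ of the second group, $f(C)$ rises at rate $|C|/w_2$.
- The totals at all other nodes, including $z$, stay fixed.

The rates sum to zero on each side of the active bipartite tree, so they determine the rates on its edges. We stop as soon as one group has lost at least half its weight. Until then, $w_1,w_2>w/10$.

We check that $f(C)\le1$ throughout. The active components of the second group share one risk. Suppose that it reaches 0, and delete the edges of value 0. If the group still has an active node, it has an active leaf, whose edge has value 1. This edge is then the whole active tree. Hence $w_2<w/10$, and the process stops.

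The total value of the edges between $z$ and the first group lies in $[0,1]$, and it changes monotonically at rate 1. So the process stops by time 1. The risk of each vertex $v$ in a component of $T$ therefore changes by some $\xi_v$ with $|\xi_v|\le10/w$, and $\sum_v\xi_v=0$. The sum of squares rises by
$$\sum_v(2\delta\xi_v+\xi_v^2)=\sum_v\xi_v^2\le\frac{100}{w}\le\frac{400}r.$$

Replace the block of $T$ by the blocks of the final trees. The tree containing $z$ has lost weight at least $w/10>r/40$. Every other tree lies within one branch, so it omits weight at least $w/2$. All blocks thus have at most $39r/40$ vertices.

There are $O(r)$ deletions, each found in $O(r)$ time. At a deletion, the detached part has integral total risk, so the common risk of its group has denominator at most $r$. The total risk of the active tree is also integral, and this determines the common risk of the other group. Hence all numbers have $O(\log r)$ bits. ∎

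### 5.3 The Dynamic Algorithm

An *update* inserts or deletes an edge, or a vertex together with all its edges. Set
$$\gamma=1/\lceil200\epsilon^{-3}\ln n\rceil,\qquad s=2^{19}/\gamma^2 .$$
We keep a $\gamma$-stable partition into pools of size at most $s$. Whenever a pool is created or changed, we recompute its risks and prices in $O(s^3)$ time by [10], and we *mark* it. An update is handled as follows.

1. Apply the update. A new vertex forms its own pool. For a new edge between two pools, mark one of them.
2. While some pool is marked, scan the edges at its vertices. If none is violated, unmark it. Otherwise merge the two pools of a violated edge, and apply Lemma 11 repeatedly to any part with more than $s$ vertices.

**Theorem 3.** *Let $0<\epsilon\le1/2$. Consider an initially empty graph that always has at most $n$ vertices and maximum degree at most $\Delta$, and put $\tau=\epsilon^{-3}\log n$. A deterministic algorithm maintains a partition into pools of size $O(\tau^2)$, together with the profile $x$ obtained by running the egalitarian mechanism in each pool. After every update,*
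$$|x_v-x_v^*|\le\epsilon\quad\text{for every vertex }v.$$
*The amortized time per update is $O(\Delta\tau^4+\tau^8)$.*

**Proof:** Every violated edge has an end in a marked pool. So the partition is $\gamma$-stable when Step 2 ends, and Lemma 9 gives the accuracy.

Use the sum of $\Phi$ over the pools as a potential. It starts at 0 and is never negative. In Step 1, a new vertex adds 1, and a new edge does not increase it. After a deletion, we can remove the affected edge from each matching of the old lottery. This raises the remaining risks by at most 2 in total, so the potential rises by at most 4.

A merge lowers the potential by at least $\gamma^2/8$, by Lemma 10. The merged pool has at most $2s$ vertices, and each part created by a split has at least $s/40$. So at most 80 splits follow. By Lemma 11, they raise the potential by at most $80\cdot400/s\le\gamma^2/16$.

It follows that the first $k$ updates cause at most $64k/\gamma^2$ merges. Each update or merge costs $O(s^3)$ for recomputation and splitting. It marks $O(s)$ vertices, whose edges are scanned in $O(s\Delta)$ time. The amortized time is therefore
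$$O\big(\gamma^{-2}(s\Delta+s^3)\big)=O(\Delta\tau^4+\tau^8).\qquad∎$$

For fixed $\epsilon$, this is within a polylogarithmic factor of the time needed to read an arrival of degree $\Delta$.

**The need for approximation:** Consider receiving a Boolean $k\times k$ matrix, followed by $k$ pairs $(S,T)$ online, and deciding for each pair whether the submatrix $S\times T$ contains a 1. Under the online matrix-vector (OMv) conjecture, this cannot be done in total time $O(k^{3-c})$ for any constant $c>0$ [8]. The reduction below follows the pattern of [8].

**Proposition 1.** *Under the OMv conjecture, no algorithm maintains all utilities within an additive $1/(2n)$ in amortized time $O(n^{2-c})$ per vertex update, for any constant $c>0$.*

**Proof:** Create an edge $p_ip_i'$ for each row $i$ and an edge $q_jq_j'$ for each column $j$. Join $p_i$ to $q_j$ when entry $(i,j)$ is 1. For a query $(S,T)$, insert one vertex adjacent to $\{p'_i:i\in S\}$ and another adjacent to $\{q_j':j\in T\}$.

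The graph now has $n=4k+2$ vertices. It has a perfect matching exactly when $S\times T$ contains a 1. If it does, all utilities are 1. If it does not, some utility is at most $1-2/n$. Reading the maintained profile distinguishes the two cases, after which we delete the two vertices. All queries are thus answered with $O(k)$ updates and $O(k^2)$ further time. ∎

## 6. FUTURE WORK

The exponents in Theorem 3 are unlikely to be optimal, and a worst-case update bound would be useful. It is also natural to ask for relative error in the dynamic setting, as in Theorem 2. Finally, the exact egalitarian mechanism is strategy-proof [15]. We do not know whether pools can be chosen so that the pooled mechanism keeps this property exactly.
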